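\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amssymb,amsthm,amsmath,mathrsfs}
\usepackage[colorlinks]{hyperref}

\newdefinition{definition}{Definition}[section]
\newdefinition{example}[definition]{Example}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\begin{frontmatter}

\title{The Value of Observing the Phases in a Renewal Risk Model:
Prophet Inequalities for Optimal Dividends}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how much of the optimal dividend value in a renewal risk model with phase-type interclaim times is due to the assumption that the phases are observable. The claim size distribution is arbitrary. For a fixed interclaim distribution, the values of its representations fill an interval, except possibly for the endpoints. The lower endpoint is the Sparre Andersen value, with hidden phases. The upper endpoint is the value of a prophet who always knows the time of the next claim. The prophet earns at most $1+e$ times the Sparre Andersen value, and at most $2+o(1)$ times this value as the discount rate $\delta$ tends to zero, uniformly in the claim size distribution. For a given representation, the phases are worth at most $x+c\mathcal{T}^*$, where $x$ is the initial surplus, $c$ is the premium rate and $\mathcal{T}^*$ is the largest expected time from a phase to the next claim. Neither the limit $2$ nor the coefficient of $c\mathcal{T}^*$ can be lowered in general. If the claim tail is log-convex, one horizontal barrier earns at least the fraction $1-\delta\mathcal{T}^*$ of the value with observed phases.
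\end{abstract}

\begin{keyword}
optimal dividend \sep phase-type distribution \sep Sparre Andersen model \sep prophet inequality.
\MSC[2020] 60K05 \sep 91G05 \sep 93E20
\end{keyword}
\end{frontmatter}

\section{Introduction}

\cite{DeFinetti1957} proposed to value an insurance company by the expected discounted dividends that it can pay before ruin. In the compound Poisson model a band strategy is optimal \citep{AzcueMuler2005}, and a horizontal barrier is optimal when the claim tail is log-convex \citep{LoeffenRenaud2010}. For renewal arrivals, that is, in the Sparre Andersen model, \cite{AlbrecherHartinger2006} found that a horizontal barrier can fail to be optimal even for exponential claims.

The renewal problem has since been studied along two lines. The first adds the time since the last claim to the state. It leads to the viscosity characterizations of \cite{BaiMaXing2017} and \cite{TianBaiGuo2018}, and to the theorem of \cite{Miao2026} that an age-dependent barrier is optimal for exponential claims. The second takes phase-type interclaim times and lets the insurer observe the phases. For exponential claims, \cite{MishuraSchmidli2012} studied phase-wise barriers with generalized Erlang interclaim times. \cite{TianLiu2020}, the starting point of this paper, allowed an arbitrary phase-type representation. \cite{Schmidli2022} used observable phases in a problem with capital injections.

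The second line is attractive because its Hamilton-Jacobi-Bellman (HJB) equation is a finite system in one variable. But the phases are not part of the Sparre Andersen model, and one distribution has many representations \citep{OCinneide1989}. So one has to ask what the solution with observed phases says about the renewal model itself. To our knowledge no general comparison is available. In this paper we give one, for arbitrary claim sizes.

Let $V$ be the value with hidden phases, and $V^R$ the value when the phases of a representation $R$ are observed. Let $U$ be the value of a prophet who always knows when the next claim will arrive, but not its size.

For a given representation, with premium rate $c$ and initial surplus $x$, we prove
\begin{equation}\label{eq:intro1}
0\le V^R(x)-V(x)\le x+c\mathcal{T}^*,
\end{equation}
where $\mathcal{T}^*$ is the largest expected time from a phase to the next claim. A discounted form of this bound gives $V^R\le 2V$ for generalized Erlang representations. If the claim tail is log-convex, and in particular for exponential claims, a single horizontal barrier earns at least $(1-\delta\mathcal{T}^*)V^R$, where $\delta$ is the discount rate. This also bounds the loss discovered by \cite{AlbrecherHartinger2006}.

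When $R$ runs through all representations of one phase-type distribution, we prove
\begin{equation}\label{eq:intro2}
\inf_R V^R(x)=V(x),\qquad \sup_R V^R(x)=U(x)\le (1+e)V(x).
\end{equation}
Thus the Sparre Andersen value is a limit of values with observed phases, provided that the representations are chosen suitably, and no choice overstates it by more than a universal factor. The inequality in \eqref{eq:intro2} holds for every interclaim distribution. If this distribution has finite variance, the factor improves to $2+o(1)$ as $\delta\to0$, uniformly in the other data. An example with two-point claims shows that neither this $2$ nor the coefficient of $c\mathcal{T}^*$ in \eqref{eq:intro1} can be lowered. We do not know whether $1+e$ can be replaced by $2$ for every $\delta$.

Such bounds are called prophet inequalities, after the optimal stopping result of \cite{KrengelSucheston1977}; \cite{Merlis2024} study related ratios for lookahead in finite Markov decision processes. Here the difficulty is that the informed insurer has a new advantage after every claim, and that its optimal strategy is unknown. We let the uninformed insurer copy each payment after the next claim. A potential function then bounds the total loss from this delay by a quantity that involves only one interclaim period.

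Section \ref{sec:model} describes the model, and Section \ref{sec:delay} studies the delayed strategy. Section \ref{sec:given} treats a given representation. Section \ref{sec:all} treats all representations of a given distribution and ends with examples.

\section{Models and assumptions}\label{sec:model}

The interclaim times $W_1,W_2,\dots$ are i.i.d.\ with distribution $H$ on $(0,\infty)$. The claim sizes $Y_1,Y_2,\dots$ are i.i.d.\ with an arbitrary distribution function $G$ on $(0,\infty)$, and are independent of the arrivals and of their phases. We write $W$ and $Y$ for generic copies, $S_0=0$ and $S_k=W_1+\dots+W_k$. The interval $[S_{k-1},S_k)$ is called \emph{cycle} $k$, and $t-S_{k-1}$ is the \emph{age} at a time $t$ of this cycle. The surplus is
\[
X_t=x+ct-\sum_{k\ge1:\,S_k\le t}Y_k-D_t,\qquad x\ge0,\quad c>0.
\]
No net profit condition is assumed.

A \emph{strategy} is a measurable rule which gives the cumulative dividends $D_t$ as a function of the observations up to time $t$. On every path, $D$ is nondecreasing and right-continuous, $D_{0-}=0$, and payments do not make the surplus negative. A claim is settled before any dividend due at the same time. Ruin occurs at the first claim time $\tau=S_k$ with $Y_k>X_{S_k-}$. For a discount rate $\delta>0$, the payoff is
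\[
v(D)=\E\int_{[0,\tau)}e^{-\delta t}\dd D_t .
\]
The integral is at most $x+c/\delta$ on every path. A strategy may also use independent random variables. Conditioning on them shows that this does not raise the optimal value.

If $H$ is of phase type, a \emph{representation} $R=(\pi,\mathbf{T})$ of $H$ is a Markov chain on finitely many transient phases, with initial probability vector $\pi$ and subintensity matrix $\mathbf{T}$, whose absorption time has distribution $H$. The vector of claim intensities is $\mathbf{t}=(t_i)=-\mathbf{T}\mathbf{e}$, where $\mathbf{e}$ is the column of ones. The chain restarts from $\pi$ after each claim, and $J_t$ is the phase at time $t$.

We compare three suprema of $v(D)$.
\begin{itemize}
\item $V(x)$: the insurer observes only the times and sizes of past claims. We call this insurer \emph{uninformed}.
\item $V^R(x)$: the insurer also observes $J_t$. In the notation of \cite{TianLiu2020}, this is $\sum_i\pi_iV_i(x)$.
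\item $U(x)$: the insurer observes past claims and learns $W_k$ at time $S_{k-1}$. We call this insurer the \emph{prophet}.
\end{itemize}
The values $V$ and $U$ are defined for every $H$. Put
\[
a=\E\int_0^We^{-\delta s}\dd s,\qquad \rho=\E e^{-\delta W}=1-\delta a .
\]
For a representation, let $\mathcal{T}_i=(-\mathbf{T}^{-1}\mathbf{e})_i$ be the expected time from phase $i$ to the next claim, and let $a_i=((\delta \mathbf{I}-\mathbf{T})^{-1}\mathbf{e})_i$ be its discounted version. With $a^*=\max_ia_i$ and $\mathcal{T}^*=\max_i\mathcal{T}_i$, we have $a\le a^*\le\mathcal{T}^*$ and $\delta a^*<1$.

Paying out the initial surplus and all premiums yields $x+ca$. The prophet can imitate any strategy based on phases, by drawing the phase path of cycle $k$ from its conditional law given $W_k$. Hence
\begin{equation}\label{eq:basic}
x+ca\le V(x)\le V^R(x)\le U(x)\le x+c/\delta .
\end{equation}

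\section{The delayed strategy}\label{sec:delay}

Fix a strategy $D$ of the prophet, or of an insurer who observes phases. Let $A_k=\{\tau>S_{k-1}\}$. On $A_k$, let $x_k$ be the surplus at the start of cycle $k$ before dividends, and put
\[
z_k=x_k+cW_k,\qquad y_k=X_{S_k-}\in[0,z_k].
\]
So $z_k-y_k$ is paid in cycle $k$, $A_{k+1}=A_k\cap\{Y_k\le y_k\}$ and $x_{k+1}=y_k-Y_k$. We write $\E_k$ for the conditional expectation given the first $k-1$ cycles and claims, before anything about cycle $k$ is revealed.

Let $P_k$ be the value at time $S_{k-1}$ of the dividends of cycle $k$, so that
\[
v(D)=\E\sum_{k\ge1}\one_{A_k}e^{-\delta S_{k-1}}P_k .
\]
The amount paid in the cycle cannot reach $z_k-s$ before age $(W_k-s/c)^+$. With $\omega_k(s)=e^{-\delta(W_k-s/c)^+}\in[e^{-\delta W_k},1]$, this gives
\begin{equation}\label{eq:budget}
P_k\le\int_{y_k}^{z_k}\omega_k(s)\dd s\le x_k+c\int_0^{W_k}e^{-\delta s}\dd s-e^{-\delta W_k}y_k .
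\end{equation}
The second inequality holds because its first two terms on the right add up to $\int_0^{z_k}\omega_k(s)\dd s$.

\begin{lemma}\label{lem:delay}
We have
\[
V(x)\ge\E\sum_{k\ge1}\one_{A_k}e^{-\delta S_k}\int_{y_k}^{z_k}G(s)\dd s .
\]
\end{lemma}

\begin{proof}
At time $S_k$ the uninformed insurer knows $W_k$. If $D$ uses phases, it now draws the phase path of cycle $k$ from its conditional law given $W_k$. The resulting history has the correct law, and it determines $y_k$.

The \emph{delayed strategy} pays nothing between claims. On $A_k$, immediately after claim $k$, it pays
\[
(z_k-Y_k)^+-(y_k-Y_k)^+=\int_{y_k}^{z_k}\one_{\{Y_k\le s\}}\dd s .
\]
By induction, its surplus just before this claim is $z_k$. Indeed, if $Y_k\le y_k$, the payment leaves exactly $x_{k+1}$. If $Y_k>y_k$, it pays whatever remains after the claim and makes no further payment. The strategy is therefore feasible. Since $Y_k$ is independent of $(\one_{A_k},S_k,y_k,z_k)$, its payoff is the stated sum.
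\end{proof}

The delay costs interest, and it exposes the delayed money to one more claim. To estimate both losses we use the functions
\[
L(y)=\E[Y\wedge y],\qquad \Gamma(y)=\E[Y;Y\le y],\qquad
\Phi_\theta(y)=y-\theta\int_0^yG(s)\dd s,
\]
where $\theta\in[0,1]$. Note that $0\le\Gamma\le L$ and $\Phi_\theta\ge0$. For a level $b\ge0$ and $q=G(b)$, we have
\[
\Gamma(b)=\int_0^b(q-G(s))\dd s=\int_0^\infty(q-G(s))^+\dd s .
\]
Hence, for $0\le y\le z$ and $\theta\in[0,1]$,
\begin{align}
\int_y^z(q-G(s))^+\dd s&\le\Gamma(b)-\theta\int_0^y(q-G(s))\dd s,\label{eq:layer}\\
\Phi_\theta(y)&=(1-\theta q)y+\theta\int_0^y(q-G(s))\dd s.\label{eq:phi}
\end{align}
The next lemma turns an estimate for one cycle into an estimate for the whole lifetime of the company.

\begin{lemma}\label{lem:potential}
Let $0\le\theta\le\gamma\le1$, $\rho\le\gamma$ and $\alpha>0$ satisfy
\begin{equation}\label{eq:param}
(1-\theta q)a\le(1-\gamma q)\alpha\qquad\text{for all }q\in[0,1].
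\end{equation}
Let $\ell_k\ge0$ be random variables. Suppose that, on $A_k$,
\begin{equation}\label{eq:cycle}
\E_k\big[\ell_k+e^{-\delta W_k}\Phi_\theta(y_k)\big]\le(1-\theta G(b))(x_k+ca)+\gamma\Gamma(b)
\end{equation}
for every level $b\ge0$ determined by the first $k-1$ cycles and claims. Then
\[
\E\sum_{k\ge1}\one_{A_k}e^{-\delta S_{k-1}}\ell_k\le c\alpha+\min\{x,\ (1-\theta)x+\E Y\}.
\]
\end{lemma}

\begin{proof}
Put $\kappa=\sup_{y\ge0}\{c\alpha G(y)-L(y)\}\in[0,c\alpha]$. We first show that, for $y\ge0$ and $q=G(y)$,
\begin{equation}\label{eq:claim}
\E\big[(1-\theta q)(y-Y+ca)+\gamma\Gamma(y)+\rho\kappa;\ Y\le y\big]\le\Phi_\theta(y)+\kappa .
\end{equation}
We have $\E(y-Y)^+=y-L(y)$, and $\Phi_\theta(y)=(1-\theta q)y+\theta\Gamma(y)$ by \eqref{eq:phi}. So the left side of \eqref{eq:claim} minus $\Phi_\theta(y)$ equals
\[
(1-\theta q)(caq-L(y))+(\gamma q-\theta)\Gamma(y)+q\rho\kappa .
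\]
Here $(\gamma q-\theta)\Gamma(y)\le q(\gamma-\theta)L(y)$. By \eqref{eq:param} and $\rho\le\gamma$, the expression is at most
\[
(1-\gamma q)(c\alpha q-L(y))+\gamma q\kappa\le\kappa,
\]
which proves \eqref{eq:claim}.

Now define
\[
Q_j=\E\sum_{k=1}^j\one_{A_k}e^{-\delta S_{k-1}}\ell_k+\E\big[\one_{A_j}e^{-\delta S_j}(\Phi_\theta(y_j)+\kappa)\big].
\]
Apply \eqref{eq:cycle} to cycle $j+1$ with $b=y_j$, and then integrate over $Y_j$ using \eqref{eq:claim}. This gives $Q_{j+1}\le Q_j$. The expectation in the lemma is therefore at most $Q_1$. For any constant $b$, \eqref{eq:cycle} and \eqref{eq:param} give
\begin{equation}\label{eq:Q1}
Q_1\le(1-\theta G(b))x+(1-\gamma G(b))c\alpha+\gamma\Gamma(b)+\gamma\kappa .
\end{equation}
The right side is at most $x+c\alpha+\gamma[\kappa-(c\alpha G(b)-L(b))]$. Taking the infimum over $b$ yields $Q_1\le x+c\alpha$. Letting $b\to\infty$ in \eqref{eq:Q1} and using $\kappa\le c\alpha$ yields $Q_1\le(1-\theta)x+c\alpha+\E Y$.
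\end{proof}

\section{A given phase-type representation}\label{sec:given}

\subsection{The upper bound}

\begin{theorem}\label{thm:given}
For every representation $R$, every claim size distribution, all $c,\delta>0$ and all $x\ge0$,
\[
V^R(x)-V(x)\le ca^*+\min\{x,\ \delta a^*x+\E Y\}\le x+c\mathcal{T}^* .
\]
Consequently $V^R\le(1+a^*/a)V$. If $a^*=a$, as for every generalized Erlang representation, then $V^R\le2V$.
\end{theorem}

\begin{proof}
Let $D$ be a strategy based on the phases of $R$, and put $\theta=1-\delta a^*$. We first show that
\begin{equation}\label{eq:interest}
\E_k\big[e^{-\delta W_k}(z_k-y_k)\big]\ge\theta\,\E_kP_k .
\end{equation}
For $u>0$, let $\sigma_u$ be the first age at which the dividends of cycle $k$ reach $u$, with $\sigma_u=\infty$ if they never do. Then
\[
z_k-y_k=\int_0^\infty\one_{\{\sigma_u<W_k\}}\dd u,\qquad
P_k=\int_0^\infty e^{-\delta\sigma_u}\one_{\{\sigma_u<W_k\}}\dd u .
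\]
If the phase at the stopping time $\sigma_u<W_k$ is $i$, the strong Markov property shows that $e^{-\delta(W_k-\sigma_u)}$ has conditional mean $1-\delta a_i\ge\theta$. Integration over $u$ gives \eqref{eq:interest}.

Put
\[
\ell_k=P_k-e^{-\delta W_k}\int_{y_k}^{z_k}G(s)\dd s\ge0 .
\]
By Lemma \ref{lem:delay}, $v(D)-V(x)\le\E\sum_k\one_{A_k}e^{-\delta S_{k-1}}\ell_k$. For a level $b$ as in Lemma \ref{lem:potential} and $q=G(b)$, \eqref{eq:interest} gives
\[
\E_k\ell_k\le(1-\theta q)\E_kP_k+\E_k\Big[e^{-\delta W_k}\int_{y_k}^{z_k}(q-G(s))\dd s\Big].
\]
We bound the first term by \eqref{eq:budget} and the second by \eqref{eq:layer}. Collecting the terms in $y_k$ with \eqref{eq:phi}, we get
\[
\E_k\ell_k\le(1-\theta q)(x_k+ca)+\rho\Gamma(b)-\E_k\big[e^{-\delta W_k}\Phi_\theta(y_k)\big].
\]
This is \eqref{eq:cycle} with $\gamma=\rho\ge\theta$. Condition \eqref{eq:param} holds with $\alpha=a^*$: it is affine in $q$, it reads $a\le a^*$ at $q=0$, and it is an equality at $q=1$. Lemma \ref{lem:potential} now proves the first assertion.

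The bound on the ratio follows from $x+ca^*\le(a^*/a)(x+ca)$ and \eqref{eq:basic}. In a generalized Erlang representation the chain starts in the first phase and visits all phases in order, so $a^*=a_1=a$.
\end{proof}

\subsection{The sharpness}

We need a simple estimate for bounded claims.

\begin{lemma}\label{lem:bounded}
If $Y\le K$ and $\E W<\infty$, then
\[
V(x)\le x+K+\E Y+\frac{(c\,\E W-\E Y)^+}{\delta a}.
\]
\end{lemma}

\begin{proof}
Sum \eqref{eq:budget} over the cycles and use $\one_{A_{k+1}}x_{k+1}=\one_{A_k}(y_k-Y_k)^+$. This gives
\[
v(D)\le x+\E\sum_{k\ge1}\one_{A_k}\big[ca\,e^{-\delta S_{k-1}}-e^{-\delta S_k}Y_k+e^{-\delta S_k}(Y_k-y_k)^+\big].
\]
The last term is nonzero only at ruin, so it contributes at most $K$. The other two contribute at most $(ca-\rho\E Y)^+/(1-\rho)$. Finally, $1-\rho=\delta a$ and $ca-\rho\E Y\le c\,\E W-\E Y+\delta a\,\E Y$.
\end{proof}

\begin{theorem}\label{thm:sharp}
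Let $c=1$ and $\varepsilon\in(0,1)$. There exist a representation $R$ and $\delta_0>0$ with the following property. For every $\delta<\delta_0$ we have $a^*=a$, and there is a two-point claim size distribution with $\E Y<c\,\E W$ such that
\[
V^R(0)\ge(2-\varepsilon)V(0),\qquad V^R(0)-V(0)\ge(1-\varepsilon)c\mathcal{T}^* .
\]
\end{theorem}

\begin{proof}
Fix $p\in(0,1/8)$. For a large integer $m$, take three blocks, each consisting of $m$ phases in series with equal rates. The chain starts in a block of total mean $1/2$. With probability $1-p$ it continues in a block of total mean $1/2-m^{-1/4}$, and we call the cycle \emph{short}. Otherwise it continues in a block of total mean $1/2+p$, and we call the cycle \emph{long}. The claim occurs at the end of this second block.

Given the type of the cycle, $W$ has variance at most $1/m$. As $m\to\infty$, Chebyshev's inequality shows that $W\to1+p$ in probability in a long cycle. In a short cycle, $W\to1$ in probability and $W<1$ with probability tending to one. For large $m$, the first phase is the only maximizer of $\mathcal{T}_i$, and
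\[
\mathcal{T}^*=\E W=1+p^2-(1-p)m^{-1/4}.
\]
Since $a_i\to\mathcal{T}_i$ as $\delta\to0$, for each such $m$ we have $a^*=a$ when $\delta$ is small.

Let $Y=1$ with probability $1-p^3$, and $Y=K:=1+(\E W-1-\delta)/p^3$ otherwise. Then $\E Y=\E W-\delta$. All limits below are taken as $m\to\infty$ and $\delta\to0$. Eventually $1<K\le1+1/p$, $a\ge1/2$ and $\E Y\le2$, so Lemma \ref{lem:bounded} gives
\begin{equation}\label{eq:Vbound}
V(x)\le x+1/p+5 .
\end{equation}

(i) \emph{Hidden phases.} Take a nonrandomized strategy from $x=0$. Let $d$ be the amount that it pays up to time $1$ if no claim has occurred by then. Let $E$ be the event that the first cycle is short with $W_1<1$, or long with $1<W_1<1+2p$. By \eqref{eq:Vbound}, the conditional payoff given the first cycle is at most $W_1+1/p+5$. So the complement of $E$ contributes $o(1)$, uniformly in the strategy.

If $d>2p$, then on $E$ the surplus before the first claim is below $1$. Ruin follows, and the payoff is at most $1+2p$. If $d\le2p$, then on $E$ a short first cycle ends in ruin with payoff at most $2p$, while a long one has conditional payoff at most $6+2p+1/p$. Therefore
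\[
V(0)\le\max\{1+2p,\ 2p+p(6+2p+1/p)\}+o(1)\le1+9p+o(1).
\]

(ii) \emph{Observed phases.} The type of the first cycle is seen before it ends. If it is short, pay out the surplus and all further premiums. This yields $1+o(1)$. If it is long, pay nothing between claims, and after each claim pay the excess over $p/2$.

In the second case, consider a fixed number $j$ of cycles. As long as all claims equal $1$, the surplus left after each claim and payment tends to $p/2$ in probability. Each further long cycle then produces a dividend which tends to $p$. Fatou's lemma gives
\[
\liminf V^R(0)\ge1-p+p\sum_{k=2}^j(1-p^3)^kp^2 .
\]
As $j\to\infty$, the right side tends to $1-p+(1-p^3)^2\ge2-2p$.

Thus, for one large $m$ and all small $\delta$, we have $V(0)\le1+10p$, $V^R(0)\ge2-3p$ and $\mathcal{T}^*\le1+p^2$. It remains to choose $p$ small.
\end{proof}

\subsection{The horizontal barrier}

In the last example, the informed insurer gains by emptying the company just before a claim that it cannot survive. For log-convex claim tails the gain is limited to interest. Let $V^{(b)}(x)$ be the payoff of the horizontal barrier strategy, which at all times pays out the excess of the surplus over $b$.

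\begin{theorem}\label{thm:horizontal}
Let $H$ be of phase type and let $\bar G=1-G$ be log-convex on $[0,\infty)$. There is a level $b\in[0,\infty)$ such that, for every representation $R$ of $H$ and every $x\ge0$,
\[
V^{(b)}(x)\ge(1-\delta a^*)V^R(x)\ge(1-\delta\mathcal{T}^*)V^R(x).
\]
\end{theorem}

\begin{proof}
Consider the auxiliary payoff
\[
\tilde v(D)=\E\sum_{k\ge1}\one_{A_k}e^{-\delta S_k}(z_k-y_k).
\]
For a strategy based on the phases of $R$, \eqref{eq:interest} gives $(1-\delta a^*)v(D)\le\tilde v(D)\le v(D)$. So it suffices to find a horizontal barrier that maximizes $\tilde v$ for all $x$ and $R$.

(i) \emph{A fixed point.} Let $\mathscr{C}$ be the set of functions $B$ on $[0,\infty)$ for which $B(z)-z$ is nonnegative, bounded, continuous, nondecreasing and concave. It is complete for the uniform distance. For $B\in\mathscr{C}$ put
\[
f(x)=\E\big[e^{-\delta W}B(x+cW)\big],\qquad g(y)=\E[f(y-Y);Y\le y],
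\]
and $\varphi(y)=g(y)-y$. The function $f$ is nonnegative, continuous, nondecreasing and concave, and $f(x)-\rho x$ is bounded. By log-convexity, $\bar G>0$ and $G$ has a density $G'=r\bar G$ with a nonincreasing hazard rate $r$. Hence $\varphi$ is continuous, $\varphi(0)=0$, and $\varphi(y)\to-\infty$ as $y\to\infty$.

Let $\hat\varphi$ be the least nondecreasing concave majorant of $\varphi$. It is bounded and continuous, and $\hat\varphi(0)=0$. The map that sends $B$ to $z\mapsto z+\hat\varphi(z)$ is a contraction of $\mathscr{C}$ with constant $\rho$. From now on $B$ is its fixed point and $b$ is the smallest maximizer of $\varphi$. Then $B\ge g$, with equality at $0$ and at $b$, and $B(z)=z-b+g(b)$ for $z\ge b$.

(ii) \emph{We have $B=g$ on $[0,b]$.} Otherwise there are $0\le u<w\le b$ such that $B>g$ on $(u,w)$ and $B=g$ at $u$ and $w$. On $[u,w]$ the majorant $B$ is affine, with some slope $\sigma\ge1$. By concavity $B'\le\sigma$ on $(u,\infty)$, and so $f'\le\sigma$ there. Here $f'$ is the right derivative.

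Since $g(y)=f(0)G(y)+\int_0^yf'(s)G(y-s)\dd s$, the function $g$ is locally absolutely continuous. For almost every $y>u$,
\begin{align*}
\frac{g'(y)-\sigma}{\bar G(y)}
={}&f(0)r(y)-\sigma+\int_0^u(f'(s)-\sigma)^+\,r(y-s)\frac{\bar G(y-s)}{\bar G(y)}\dd s\\
&-\frac{1}{\bar G(y)}\int_0^y(\sigma-f'(y-s))^+G'(s)\dd s .
\end{align*}
The functions $r$, $f'$, $\bar G$ and $y\mapsto\bar G(y-s)/\bar G(y)$ are nonincreasing. So the right side is nonincreasing in $y$. Thus $g'-\sigma$ changes sign at most once on $(u,w)$, from positive to negative. Since $g-B$ vanishes at both ends, $g\ge B$ on $[u,w]$. This is a contradiction.

(iii) \emph{Verification.} By (i) and (ii), $z-y+g(y)\le B(z)$ for $0\le y\le z$, with equality for $y=z\wedge b$. Hence, on $A_k$,
\[
\E_k\big[e^{-\delta W_k}\big(z_k-y_k+\one_{\{Y_k\le y_k\}}f(x_{k+1})\big)\big]\le f(x_k).
\]
Equality holds for the horizontal barrier $b$, for which $y_k=z_k\wedge b$. We iterate this inequality and note that $\E[e^{-\delta S_k}f(x+cS_k)]\to0$. It follows that $\tilde v(D)\le f(x)$, with equality for that barrier.
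\end{proof}

\section{All representations of a given distribution}\label{sec:all}

\subsection{The prophet inequality}

The ratio $a^*/a$ in Theorem \ref{thm:given} can be arbitrarily large. We now give a bound which does not involve the representation.

\begin{theorem}\label{thm:prophet}
Let $H$ and $G$ be arbitrary distributions on $(0,\infty)$. For all $c,\delta>0$ and $x\ge0$,
\begin{equation}\label{eq:prophet}
U(x)\le x+ca+eV(x)\le(1+e)V(x).
\end{equation}
Moreover, for every $t>0$,
\begin{equation}\label{eq:prophet2}
U(x)\le\Big(1+e^{\delta t}+\frac{2\,\PP(W>t)}{(\delta a)^2}\Big)V(x).
\end{equation}
In particular, if $\E W^2<\infty$, then
\begin{equation}\label{eq:limit}
\limsup_{\delta\to0}\ \sup_{G,\,c,\,x}\frac{U(x)}{V(x)}\le2 .
\end{equation}
No smaller constant is valid in \eqref{eq:limit} for all phase-type $H$.
\end{theorem}

\begin{proof}
Let $D$ be a strategy of the prophet. This time we put
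\[
\ell_k=\int_{y_k}^{z_k}\omega_k(s)(1-G(s))\dd s .
\]
For a level $b$ and $q=G(b)$, we have
\[
\ell_k\le(1-q)\int_{y_k}^{z_k}\omega_k(s)\dd s+\int_{y_k}^{z_k}(q-G(s))^+\dd s .
\]
Apply \eqref{eq:budget} to the first integral, and apply \eqref{eq:layer}, with $e^{-\delta W_k}$ in place of $\theta$, to the second. By \eqref{eq:phi},
\[
\E_k\big[\ell_k+e^{-\delta W_k}\Phi_1(y_k)\big]\le(1-q)(x_k+ca)+\Gamma(b).
\]
Lemma \ref{lem:potential} with $\theta=\gamma=1$ and $\alpha=a$ gives
\begin{equation}\label{eq:exposed}
\E\sum_{k\ge1}\one_{A_k}e^{-\delta S_{k-1}}\ell_k\le x+ca .
\end{equation}

Fix $t>0$ and let $\nu$ be the first $k$ with $W_k>t$. Terms indexed by $\nu$ are zero when $\nu=\infty$. Define
\begin{align*}
I_1&=\E\sum_{k<\nu}\one_{A_k}e^{-\delta S_k}\int_{y_k}^{z_k}G(s)\dd s,\\
I_2&=\E\big[\one_{A_\nu}e^{-\delta S_{\nu-1}}(x_\nu+c/\delta)\big].
\end{align*}
For $k<\nu$ we have $\omega_k\le e^{\delta t}e^{-\delta W_k}$, so \eqref{eq:budget} gives
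\[
P_k\le\ell_k+e^{\delta t}e^{-\delta W_k}\int_{y_k}^{z_k}G(s)\dd s .
\]
The dividends from cycle $\nu$ onwards contribute at most $I_2$. Together with \eqref{eq:exposed}, this shows that
\begin{equation}\label{eq:split}
v(D)\le x+ca+e^{\delta t}I_1+I_2 .
\end{equation}

Let the uninformed insurer follow the delayed strategy until a cycle reaches age $t$ without a claim. On $A_\nu$ it then pays out its whole surplus $x_\nu+ct$. As in Lemma \ref{lem:delay},
\[
V(x)\ge I_1+e^{-\delta t}\,\E\big[\one_{A_\nu}e^{-\delta S_{\nu-1}}(x_\nu+ct)\big].
\]
For $t=1/\delta$ this reads $eV(x)\ge eI_1+I_2$. Now \eqref{eq:split} and \eqref{eq:basic} prove \eqref{eq:prophet}.

For general $t$, we use $I_1\le V(x)$ and $x_\nu\le x+cS_{\nu-1}$. We have
\[
\sum_{k\ge0}\E e^{-\delta S_k}=\frac1{\delta a},\qquad
\sum_{k\ge0}\E\big[S_ke^{-\delta S_k}\big]=\frac{\E[We^{-\delta W}]}{(\delta a)^2}\le\frac1{\delta^2a}.
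\]
Since $\delta a\le1$, it follows that
\[
I_2\le\PP(W>t)\,\frac{x+2c/\delta}{\delta a}\le\frac{2\,\PP(W>t)}{(\delta a)^2}(x+ca).
\]
With \eqref{eq:split} and \eqref{eq:basic}, this proves \eqref{eq:prophet2}.

If $\E W^2<\infty$, take $t=\varepsilon/\delta$. As $\delta\to0$, we have $a\to\E W$ and $\PP(W>t)=o(\delta^2)$. The left side of \eqref{eq:limit} is thus at most $1+e^{\varepsilon}$ for every $\varepsilon>0$. The last assertion follows from Theorem \ref{thm:sharp}, because $U\ge V^R$.
\end{proof}

\subsection{The range of the value}

An \emph{observation scheme} is a law for the record of one cycle, that is, for $W$ together with the path of a finite-state jump process observed before age $W$. The records of different cycles are i.i.d.\ and independent of the claims. The value of a scheme is the supremum of $v(D)$ over the strategies that use these observations. Every representation defines a scheme.

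\begin{lemma}\label{lem:TV}
Let two schemes on the same path space have the same interclaim distribution, and let their total variation distance be at most $\eta$. For every $j\ge1$, their values at $x$ differ by at most $j\eta(x+c/\delta)+r_j$, where
\[
r_j=\E\big[e^{-\delta S_j}(x+cS_j+c/\delta)\big]\to0\quad\text{as }j\to\infty.
\]
\end{lemma}

\begin{proof}
Use the same strategy in both schemes. The discounted dividends of the first $j$ cycles lie in $[0,x+c/\delta]$ and are a function of the first $j$ records and claims. The two laws of these data are at distance at most $j\eta$. In either scheme, the later cycles contribute between $0$ and $r_j$. Finally, $r_j\to0$ by bounded convergence.
\end{proof}

\begin{theorem}\label{thm:range}
Let $H$ be of phase type. There are two sequences $R^-_\lambda$ and $R^+_\lambda$ of representations of $H$ such that, for every $G$, all $c,\delta>0$ and all $x\ge0$,
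\[
\lim_{\lambda\to\infty}V^{R^-_\lambda}(x)=V(x),\qquad
\lim_{\lambda\to\infty}V^{R^+_\lambda}(x)=U(x).
\]
Moreover, every number strictly between $V(x)$ and $U(x)$ equals $V^R(x)$ for some representation $R$ of $H$.
\end{theorem}

\begin{proof}
Fix a representation $(\pi,\mathbf{T})$, and let $h(t)=\pi e^{\mathbf{T}t}\mathbf{t}$ be the density of $H$. We use the classical uniformization of \cite{Jensen1953}. For an integer $\lambda>\max_i|\mathbf{T}_{ii}|$, put $\mathbf{P}=\mathbf{I}+\mathbf{T}/\lambda$ and $M=\lambda^2$. Then $W$ can be realized as the sum of $N$ independent exponential times of rate $\lambda$, called steps, where $N$ is independent of the steps and
\[
\PP(N=k+1)=\pi\mathbf{P}^k\mathbf{t}/\lambda,\qquad k\ge0 .
\]
We have $\E N=\lambda\E W$, so $\PP(N>M)\to0$. Given $N>M$, the time remaining after step $M$ has the representation $R_M=(\pi\mathbf{P}^M/(\pi\mathbf{P}^M\mathbf{e}),\mathbf{T})$.

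(i) \emph{Counting the completed steps.} The representation $R^-_\lambda$ has the phases $0,\dots,M-1$ and those of $R_M$. It starts in phase $0$. Phase $k<M$ is left at rate $\lambda$. At that moment a claim occurs with probability $\PP(N=k+1\mid N>k)$. Otherwise the chain moves to $k+1$, where moving to $M$ means starting $R_M$. This is a representation of $H$.

We compare it with the scheme in which $W$ has distribution $H$ and one observes $\Pi_s\wedge(M-1)$, where $\Pi$ is a Poisson process of rate $\lambda$ independent of $W$. These observations are independent noise, so this scheme has value $V(x)$.

Consider a record with $k<M$ completed steps at given ages before a claim at age $t$. Its density is $\lambda^ke^{-\lambda t}\pi\mathbf{P}^k\mathbf{t}$ under $R^-_\lambda$, and at least $\lambda^ke^{-\lambda t}h(t)$ in the second scheme. The total variation distance is therefore at most
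\[
\PP(\Pi_W\ge M)+\int_0^\infty\E\big(h(t)-\pi\mathbf{P}^{\Pi_t}\mathbf{t}\big)^+\dd t .
\]
The first term is at most $\lambda\E W/M$, which tends to zero. Since $\Pi_t/\lambda\to t$ in probability, $\mathbf{P}^{\Pi_t}\to e^{\mathbf{T}t}$ in probability. The positive part is bounded by $h(t)$, so the integral also tends to zero. Lemma \ref{lem:TV} gives the first limit.

(ii) \emph{Announcing the number of steps.} For each $k\le M$, the representation $R^+_\lambda$ starts with probability $\PP(N=k)$ in a separate series of $k$ phases of rate $\lambda$, which ends in a claim. With probability $\PP(N>M)$ it starts in a series of $M$ such phases, followed by $R_M$. This too is a representation of $H$.

Its initial phase reveals $\widehat W=(N\wedge(M+1))/\lambda$. Since $\E(W-N/\lambda)^2=\E W/\lambda$, we have $W-\widehat W\to0$ in probability. At the start of a cycle, let the insurer draw a conditionally independent copy $W'$ of $W$ given the initial phase. Then $W'$ has distribution $H$, and $W'-W\to0$ in probability.

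Fix $\varepsilon>0$, and let $\eta(\varepsilon)$ be the total variation distance between the laws of $W-\varepsilon$ and $W$. Because $H$ has a density, $\eta(\varepsilon)\to0$ as $\varepsilon\to0$. By a maximal coupling, the insurer can produce from $W'$ a variable $\widetilde W$ with distribution $H$ and $\PP(\widetilde W\ne W'-\varepsilon)=\eta(\varepsilon)$. Doing so in every cycle gives i.i.d.\ variables $\widetilde W_k$, independent of the claims, with $\widetilde W_k$ known at time $S_{k-1}$. They satisfy
\begin{equation}\label{eq:good}
\liminf_{\lambda\to\infty}\PP\big(\widetilde W_k\le W_k\le\widetilde W_k+2\varepsilon\big)\ge1-\eta(\varepsilon).
\end{equation}

Let $D$ be a strategy of the prophet. The insurer runs $D$ on the fictitious history $(\widetilde W_k,Y_k)_{k\ge1}$, and makes each payment at the same age of the same cycle. It stops paying when the fictitious company is ruined, or when a cycle ends with $W_k<\widetilde W_k$. Until then the real company has received at least the fictitious premiums, so the payments are feasible.

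If the event in \eqref{eq:good} occurs for all $k\le j$, every fictitious payment of the first $j$ cycles is made, with a delay of at most $2j\varepsilon$. Hence
\[
\liminf_{\lambda\to\infty}V^{R^+_\lambda}(x)\ge e^{-2\delta j\varepsilon}\big[v(D)-r_j-j\eta(\varepsilon)(x+c/\delta)\big].
\]
Let $\varepsilon\to0$, then $j\to\infty$, and take the supremum over $D$. Together with \eqref{eq:basic}, this gives the second limit.

(iii) \emph{Intermediate values.} For $u\in[0,1]$, let each cycle follow $R^+_\lambda$ with probability $u$ and $R^-_\lambda$ otherwise, on disjoint sets of phases. This is a representation of $H$, and the law of its record is affine in $u$. By Lemma \ref{lem:TV} its value is continuous in $u$. So it takes every value between $V^{R^-_\lambda}(x)$ and $V^{R^+_\lambda}(x)$. Taking $\lambda$ large completes the proof.
\end{proof}

\subsection{Examples}

The first example shows that the representation matters already with two phases and exponential claims, even when the arrivals are Poisson.

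\begin{example}
Let $c=3$, $\delta=1$ and $G(y)=1-e^{-y}$. The functions $f_i(y)=y+ca_i$ have slope one, and
\[
\sum_i\pi_i\E[f_i(y-Y);Y\le y]=y+(ca-1)(1-e^{-y}).
\]
Dynkin's formula and $(\delta\mathbf{I}-\mathbf{T})(a_i)_i=\mathbf{e}$ therefore give, for every strategy based on phases,
\[
v(D)=x+ca+\E\int_0^\tau e^{-s}\psi_{J_s}(X_s)\dd s,
\]
where $\psi_i(y)=t_i(ca-1)(1-e^{-y})-y$.

Let $H$ be exponential with rate $1$, so that $ca=3/2$. For the representation with one phase, $\psi_1\le0$. Hence $V(x)=x+3/2$. The same $H$ also has the representation
\[
\pi=\Big(\frac23,\frac13\Big),\qquad
\mathbf{T}=\begin{pmatrix}-1&1\\0&-3\end{pmatrix}.
\]
Here $\psi_1(0)=0$ and $\psi_2>0$ on $(0,1/2]$. The phase-wise barriers $b_1=0$ and $b_2=1/2$ then show that $V^R(x)>V(x)$.

Next let $H$ be the convolution of the exponential distributions with rates $1$ and $3$, so that $ca=15/8$. If the phase of rate $3$ comes first, both $\psi_i$ are nonpositive, and $V^R(x)=V(x)=x+15/8$. If it comes last, the same barriers give $V^R(x)>V(x)$. So the value of a generalized Erlang model can depend on the order of its phases.
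\end{example}

\begin{example}
Example 4.5 of \cite{TianLiu2020} has $c=15$, $\delta=0.1$ and
\[
\mathbf{T}=\begin{pmatrix}-10&5\\4&-12\end{pmatrix},\qquad
(\mathcal{T}_1,\mathcal{T}_2)=(0.17,\ 0.14).
\]
Theorem \ref{thm:given} gives $V^R(0)-V(0)\le2.55$ for every claim size distribution. For the exponential claims used there, Theorem \ref{thm:horizontal} shows that one horizontal barrier earns at least $98.3\%$ of $V^R(x)$ for every $x$.
\end{example}

The last example shows that Theorem \ref{thm:prophet} cannot be extended to an insurer who knows all future claim times.

\begin{example}
Let $c=1$ and $Y=2$, and let $W$ equal $1$ or $3$ with equal probabilities. By Lemma \ref{lem:bounded}, $V(0)\le4$ for every $\delta$. Without dividends, the surplus after the claims is a simple symmetric random walk. Its maximum before ruin is at least $j$ with probability $1/(j+1)$, and so has infinite mean. An insurer who knows all the $W_k$ can pay out this maximum when it is reached. By monotone convergence, the payoff tends to infinity as $\delta\to0$.
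\end{example}

\section{Conclusion}

The optimal dividend value with observed phases depends on the representation and not only on the renewal model. For any claim size distribution, its infimum over the representations is the Sparre Andersen value and its supremum is the prophet's value. The two differ by a factor of at most $1+e$. For a given representation, the phases add at most $x+c\mathcal{T}^*$. Every solution of a finite HJB system that yields $V^R$ therefore gives both an upper and a lower bound for the Sparre Andersen value.

The best factor is exactly $2$ over the representations with $a^*=a$, and also over all phase-type distributions in the limit of small discount rates. Without these restrictions we have shown only that it lies in $[2,1+e]$.

\end{document}
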